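# An anchoring rule for almost sure strong convergence of stochastic quasi-Fejér methods, with applications to equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We introduce a Halpern-type step whose anchor and coefficient are determined by the trajectory. It can be appended to any stochastic iteration in a separable Banach space that satisfies a Robbins–Siegmund inequality for some uniformly convex function. The iterates then converge strongly almost surely, and the function need not be known. As a consequence, in a separable Hilbert space, one unbiased sample and one projection per iteration suffice to find a common solution of an equilibrium problem and a quasi-nonexpansive fixed point problem. We assume a second moment bound, closedness in the norm topology, and a fixed point that solves the dual equilibrium problem. No extragradient step, Lipschitz-type condition, weak continuity or demiclosedness is required. For Hölder bifunctions on bounded sets, the expected gap at a randomly selected iterate decreases at the best dimension-free rate, up to logarithms, without knowledge of the exponent. The rule also gives almost sure convergence of bandit learning in matrix games with expected regret $O(\sqrt N\log^2N)$.

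**Keywords** Equilibrium problems · Pseudomonotone bifunction · Stochastic quasi-Fejér sequence · Strong convergence · Oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ be a real bifunction. The equilibrium problem [1,2] asks for $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad \forall y\in C. \tag{1}$$

We write $EP(f)$ for its solution set and $F(S)$ for the fixed point set of a mapping $S$.

Yang and Liu [3] obtained strong convergence to a point of $F(S)\cap EP(f)$ for a pseudomonotone $f$ and a quasi-nonexpansive $S$. They combine a subgradient extragradient step [4], a self-adaptive step size and Halpern's anchor [5]. Their theorem needs exact data, a Lipschitz-type condition, joint weak continuity of $f$ and demiclosedness of $I-S$. The step size responds to the trajectory, whereas the anchor and its coefficients are fixed in advance.

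Much simpler iterations, such as the projected subgradient method, are already *stable*: the squared distance to a solution increases at most by summable errors. This quasi-Fejér property survives noise [6], but two obstacles separate it from strong convergence.

The first obstacle is that convergence may be only weak [7]. For exact Fejér monotone methods it is removed by the weak-to-strong principle of Bauschke and Combettes [8], and a related method avoids demiclosedness [9]. Both intersect half-spaces that contain the solution set, and a noisy sample does not provide such a half-space. The stochastic theory of [6] gives weak convergence unless further compactness or regularity is assumed.

The second obstacle is that the iterates may circle a solution forever, even in $\mathbb R^2$. Known remedies impose paramonotonicity or a related strengthening of pseudomonotonicity [10,11], or regularize a monotone operator [12]. For Lipschitz operators in $\mathbb R^m$ one can also use extragradient steps with growing batches [13], without constraints [14], or with a mean-square Lipschitz sample evaluated at two points [15].

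Our purpose is to remove both obstacles by one rule, in which the anchor adapts to the trajectory. We prove the following.

- The rule makes every stochastic quasi-Fejér iteration strongly convergent almost surely. The squared distance may be replaced by any unknown nonnegative, continuous, uniformly convex function on a convex subset of a separable Banach space (Theorem 3.1).
- With the rule, the stochastic projected subgradient method converges strongly almost surely to a point of $F(S)\cap EP(f)$, under conditions (B1)–(B4) and (C1)–(C2) below (Theorem 3.2). This covers all problems treated in [3].
- If $C$ and the second moments are bounded and the functions $f(\cdot,y)$ are uniformly $\nu$-Hölder, the expected gap at a random iterate is $O(N^{-\nu/(2+2\nu)}\log^3N)$ after $N$ samples. In high dimension no method that samples at points of $C$ has a better exponent, even for pseudomonotone variational inequalities (Theorems 4.1 and 4.2).

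To our knowledge, no weak-to-strong principle for general stochastic quasi-Fejér iterations was available before. The price is that several anchors are stored, and that the limit need not be the solution nearest to the starting point, as it is in [3].

Section 2 collects the assumptions and auxiliary results. Section 3 presents the algorithms and proves their convergence. Section 4 treats rates, and Section 5 gives an application to games.

## 2 Preliminaries

All spaces are separable, which is used only for measurability. We fix a filtration $(\mathcal F_n)$ and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

**Definition 2.1** A bifunction $f$

(i) is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le 0$ for $x,y\in C$;

(ii) is of *Lipschitz type* on $H$ if there are $c_1,c_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$.

**Definition 2.2** A mapping $S:H\to H$ with $F(S)\neq\emptyset$ is

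(i) *quasi-nonexpansive* if $\|Sx-u\|\le\|x-u\|$ for $x\in H$ and $u\in F(S)$, or equivalently

$$2\langle x-Sx,x-u\rangle\ge\|x-Sx\|^2; \tag{2}$$

(ii) *fixed-point closed* if $x_n\to x$ and $x_n-Sx_n\to0$, both in norm, imply $x\in F(S)$.

**Definition 2.3** Let $K$ be a convex subset of a Banach space. We call a convex function $V:K\to[0,\infty)$ *uniformly convex* if, for all $R,r>0$,

$$\delta_V(R,r):=\inf\Big\{V(p)+V(q)-2V\big(\tfrac{p+q}2\big):\ V(p),V(q)\le R,\ \|p-q\|\ge r\Big\}>0.$$

Examples are nonnegative strongly convex functions, and $\|\cdot-u\|^2$ in a uniformly convex Banach space [19].

For $x\in C$ put $\partial_2f(x,x)=\{w\in H: f(x,y)-f(x,x)\ge\langle w,y-x\rangle\ \forall y\in C\}$. We use the following conditions.

(B1) $f(x,x)=0$ and $\partial_2f(x,x)\ne\emptyset$ for all $x\in C$.

(B2) There is $u\in C\cap F(S)$ with $f(x,u)\le0$ for all $x\in C$.

(B3) If $\{x_n\}\subset C$ converges in norm to $x$ and $\limsup_n f(x_n,y)\ge0$ for all $y\in C$, then $x\in EP(f)$.

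(B4) $S$ is quasi-nonexpansive and fixed-point closed.

**Remark 2.1** Condition (B2) says that some fixed point solves the dual problem. It holds if $f$ is pseudomonotone and $F(S)\cap EP(f)\neq\emptyset$. Condition (B3) holds if each $f(\cdot,y)$ is upper semicontinuous in norm. The mapping $S$ is fixed-point closed if it is continuous or if $I-S$ is demiclosed at zero.

**Lemma 2.1** (Robbins–Siegmund [20]) *Let $Z_n,\eta_n,\chi_n,\sigma_n$ be nonnegative, finite and $\mathcal F_n$-measurable, with $\mathbb E_nZ_{n+1}\le(1+\eta_n)Z_n+\chi_n-\sigma_n$. Almost surely on the event $\{\sum_n(\eta_n+\chi_n)<\infty\}$, the sequence $\{Z_n\}$ has a finite limit and $\sum_n\sigma_n<\infty$.*

**Lemma 2.2** *Let $\zeta_n$ be $\mathcal F_{n+1}$-measurable with values in a Hilbert space, and let $\sum_n\mathbb E_n\|\zeta_n\|^2<\infty$ a.s. Then, almost surely, $\sum_n\|\zeta_n\|^2<\infty$ and the partial sums of $\sum_n(\zeta_n-\mathbb E_n\zeta_n)$ are bounded.*

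*Proof* Apply Lemma 2.1 to $\sum_{k<n}\|\zeta_k\|^2$ and to $\|\sum_{k<n}(\zeta_k-\mathbb E_k\zeta_k)\|^2$, with $\chi_n=\mathbb E_n\|\zeta_n\|^2$. □

**Lemma 2.3** *Let $f$ be of Lipschitz type on $H$. For each $x\in C$, let $f(x,x)=0$ and let $f(x,\cdot)$ be convex and subdifferentiable on $H$. Then (B1) and (B3) hold. Moreover, if $x_n\to x$ in $C$ and $w_n$ is a subgradient of $f(x_n,\cdot):H\to\mathbb R$ at $x_n$, then $\{w_n\}$ is bounded.*

*Proof* Condition (B1) is clear. Let $x_n\to x$ in $C$. The function $f(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. By convexity and the Lipschitz-type inequality,

$$2f(x_n,x)\le f(x_n,2x-x_n)\le f(x_n,x)+f(x,2x-x_n)+(c_1+c_2)\|x_n-x\|^2.$$

Thus $\limsup_n f(x_n,x)\le0$. A second use of the Lipschitz-type inequality gives numbers $\varepsilon_n\to0$ such that

$$\langle w_n,y-x_n\rangle\le f(x_n,y)\le f(x,y)+c_2\|x-y\|^2+\varepsilon_n,\quad\forall y\in H. \tag{3}$$

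The right side is bounded for $y$ in a small ball around $x$, so $\{w_n\}$ is bounded.

Under the hypothesis of (B3), inequality (3) yields $f(x,y)\ge-c_2\|x-y\|^2$ on $C$. Hence $tf(x,y)\ge f(x,x+t(y-x))\ge-c_2t^2\|x-y\|^2$ for $t\in(0,1)$. Dividing by $t$ and letting $t\to0$, we get $x\in EP(f)$. □

## 3 Algorithms and their convergence

Let $K$ be a convex subset of a Banach space $X$. For $j\ge1$ put

$$r_j=2^{-j},\qquad \mu_j=\frac1{j(j+1)},\qquad\text{so that}\quad\sum_{i\ge j}\mu_i=\frac1j.$$

The rule keeps an anchor of weight $\mu_j$ for each length scale $r_j$. Averaging with an earlier iterate also occurs in the Lookahead method [16,17], and symmetric averaging with an auxiliary point occurs in [18]. Here the averaging is triggered by displacement, at all scales at once.

**Algorithm 3.1**

**(Step 0)** Take $x_0\in K$ and set $a_{0,j}=x_0$ for all $j\geq1$.

**(Step 1)** Obtain a proposal $v_n\in K$, for instance by one step of a given method from $x_n$.

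**(Step 2)** Find $j_n=\min\{j\ge1:\|v_n-a_{n,j}\|>r_j\}$.

**(Step 3)** Compute

$$x_{n+1}=\frac{v_n+\sum_{i\ge j_n}\mu_ia_{n,i}}{1+1/j_n},\qquad a_{n+1,i}=\begin{cases}a_{n,i},&i<j_n,\\ x_{n+1},&i\ge j_n.\end{cases} \tag{4}$$

If the set in Step 2 is empty, put $j_n=\infty$ and $x_{n+1}=v_n$, and keep all anchors. Increase $n$ by one and go to Step 1.

**Remark 3.1** By induction, $a_{n,i}=x_n$ for all large $i$, and $j_n=\infty$ only if $v_n=x_n$. Thus (4) is a finite convex combination. It is a Halpern step with coefficient $1/(j_n+1)$ and anchor $j_n\sum_{i\ge j_n}\mu_ia_{n,i}$. If $s$ is the smallest nonzero value of $\|v_k-x_k\|$ so far, then every finite $j_k$, and hence the number of distinct anchors, is at most $\max\{1,1+\log_2(1/s)\}$.

For a convex function $V:K\to[0,\infty)$ define

$$W_n=V(x_n)+\sum_{i\ge1}\mu_iV(a_{n,i}),\qquad Z_n=2V(x_0)+\sum_{k<n}\big(V(v_k)-V(x_k)\big). \tag{5}$$

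The next two lemmas hold for arbitrary proposals.

**Lemma 3.1** *For every $n$ the following hold.*

*(i) For each $j$, the points $x_n$ and $a_{n,i}$, $i\ge j$, lie in the closed ball $B(a_{n,j},r_j)$.*

*(ii) $x_{n+1}+\sum_i\mu_ia_{n+1,i}=x_n+\sum_i\mu_ia_{n,i}+(v_n-x_n)$.*

*(iii) $W_{n+1}=W_n+V(v_n)-V(x_n)-d_n$ with $d_n\ge0$. If $j_n=j<\infty$, then*

$$d_n\ge\mu_j\Big(V(v_n)+V(a_{n,j})-2V\big(\tfrac{v_n+a_{n,j}}2\big)\Big). \tag{6}$$

*In particular,*

$$Z_n=W_n+\sum_{k<n}d_k\ \ge\ V(x_n)\ \ge\ 0. \tag{7}$$

*Proof* We prove (i) by induction, the case $n=0$ being clear. If $j\ge j_n$, all the points in question equal $x_{n+1}$ at time $n+1$. If $j<j_n$, the ball is unchanged. It contains $v_n$ and all $a_{n,i}$ with $i\geq j$, so it contains $x_{n+1}$.

Statement (ii) restates (4). In (iii), $d_n=0$ if $j_n=\infty$. If $j_n=j<\infty$, then

$$d_n=V(v_n)+\sum_{i\ge j}\mu_iV(a_{n,i})-(1+1/j)V(x_{n+1}).$$

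Put $p=(v_n+a_{n,j})/2$. Then

$$(1+1/j)x_{n+1}=(1-\mu_j)v_n+2\mu_jp+\sum_{i>j}\mu_ia_{n,i},$$

and Jensen's inequality gives (6). Since $W_0=2V(x_0)$, summation gives (7). □

**Lemma 3.2** *If $\sup_nZ_n<\infty$ for some uniformly convex $V$, then $\{x_n\}$ converges strongly in $X$.*

*Proof* Let $R>0$ bound $\{Z_n\}$. By (7), $\sum_n d_n\le R$ and $V(a_{n,j})\le R/\mu_j$. Also $V(v_n)=Z_{n+1}-Z_n+V(x_n)\le R$. Whenever $j_n=j$, we have $\|v_n-a_{n,j}\|>r_j$, and (6) gives

$$d_n\ge\mu_j\,\delta_V(R/\mu_j,r_j)>0.$$

Hence $j_n$ takes each finite value only finitely often.

Fix $J$. For all large $n$ we have $j_n>J$, so $a_{n,J}$ is eventually constant. By Lemma 3.1(i), a tail of $\{x_n\}$ has diameter at most $2r_J$. Thus $\{x_n\}$ is a Cauchy sequence. □

**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 3.1 from $\mathcal F_{n+1}$-measurable proposals $v_n$. Suppose that, for some continuous uniformly convex $V:K\to[0,\infty)$,*

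$$\mathbb E_nV(v_n)\le(1+\eta_n)V(x_n)+\chi_n-\sigma_n, \tag{8}$$

*where $\eta_n,\chi_n,\sigma_n$ are nonnegative and $\mathcal F_n$-measurable, and $\sum_n(\eta_n+\chi_n)<\infty$ a.s. Then, almost surely, $\{x_n\}$ converges strongly in $X$ and $\sum_n\sigma_n<\infty$.*

*Proof* The variable $Z_n$ is $\mathcal F_n$-measurable and nonnegative. By (8) and (7),

$$\mathbb E_nZ_{n+1}\le Z_n+\eta_nV(x_n)+\chi_n-\sigma_n\le(1+\eta_n)Z_n+\chi_n-\sigma_n.$$

Now apply Lemmas 2.1 and 3.2. □

**Remark 3.2** For $V=\|\cdot-u\|^2$, condition (8) is the stochastic quasi-Fejér inequality, and it is needed for one point $u$ only. Suppose in addition that $K$ is closed and $\sigma_n\ge\gamma_n\phi(x_n)$, where $\gamma_n\geq 0$, $\sum_n\gamma_n=\infty$, and $\phi\ge0$ is a residual that is lower semicontinuous in norm. Then the limit is a zero of $\phi$.

For problem (1), the projected subgradient step provides no such residual. We identify the limit instead from (7), which holds for all nonnegative convex functions simultaneously. From now on let

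$$\beta_n=\frac1{\sqrt{n+4}\,\log(n+4)}.$$

This sequence is decreasing, with $\beta_n\le\frac12$, $\sum_n\beta_n=\infty$ and $\sum_n\beta_n^2\le1$.

**Algorithm 3.2**

**(Step 0)** Take $x_0\in C$ and initialize Algorithm 3.1 with $K=C$.

**(Step 1)** Draw one estimate $g_n$ of $w_n+x_n-Sx_n$, where $w_n\in\partial_2f(x_n,x_n)$.

**(Step 2)** With a scaling factor $\rho_n\ge1$, compute $\lambda_n=\beta_n/\rho_n$ and $v_n=P_C(x_n-\lambda_ng_n)$.

**(Step 3)** Compute $x_{n+1}$ by Steps 2 and 3 of Algorithm 3.1, and repeat from Step 1.

We assume that $w_n$, $Sx_n$ and $\rho_n$ are $\mathcal F_n$-measurable, that $g_n$ is $\mathcal F_{n+1}$-measurable, and that the following hold.

(C1) $\mathbb E_n\|g_n\|^2\le G^2\rho_n^2(1+\|x_n\|^2)$ for some constant $G$, and $\mathbb E_ng_n=w_n+x_n-Sx_n$.

(C2) Almost surely, $\{\rho_n\}$ is bounded if $\{x_n\}$ converges strongly.

The constant $G$ is not used by the algorithm. The basic choice is $\rho_n=1$. With exact data one can normalize the step as in [10]; see Corollary 3.1.

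**Theorem 3.2** *Assume (B1)–(B4) and (C1)–(C2). Then, almost surely, the sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to a point of $F(S)\cap EP(f)$.*

*Proof* Put $\xi_n=g_n-\mathbb E_ng_n$ and $\Delta_n(y)=\|v_n-y\|^2-\|x_n-y\|^2$. Since $P_C$ is nonexpansive and $\langle w_n,y-x_n\rangle\le f(x_n,y)$, every $y\in C$ satisfies

$$\Delta_n(y)\le2\lambda_nf(x_n,y)-2\lambda_n\langle x_n-Sx_n+\xi_n,x_n-y\rangle+\lambda_n^2\|g_n\|^2. \tag{9}$$

Taking $y=u$ and using (B2) and (2), we obtain

$$\mathbb E_n\Delta_n(u)\le-\lambda_n\|x_n-Sx_n\|^2+\lambda_n^2\mathbb E_n\|g_n\|^2. \tag{10}$$

The last term is at most $G^2\beta_n^2(1+2\|u\|^2+2\|x_n-u\|^2)$. So Theorem 3.1 applies with $V=\|\cdot-u\|^2$. Almost surely, $x_n\to x^*\in C$ and

$$\sum_n\lambda_n\|x_n-Sx_n\|^2<\infty. \tag{11}$$

By (C2), $\Lambda_N:=\sum_{n<N}\lambda_n\to\infty$. Hence $\liminf_n\|x_n-Sx_n\|=0$, and (B4) gives $x^*\in F(S)$.

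Since $\{x_n\}$ is a.s. bounded, Lemma 2.2 applies to $\lambda_ng_n$ and to $\lambda_n\langle g_n,x_n\rangle$. Outside one null set, the three series

$$\sum_n\lambda_n^2\|g_n\|^2,\qquad\sum_n\lambda_n\xi_n,\qquad\sum_n\lambda_n\langle\xi_n,x_n\rangle$$

therefore have bounded partial sums. Fix an outcome with all these properties, and let $y\in C$ be arbitrary.

By (11) and the Cauchy–Schwarz inequality, $\sum_{n<N}\lambda_n\|x_n-Sx_n\|=O(\sqrt{\Lambda_N})$. Applying (7) to $\|\cdot-y\|^2$ and summing (9), we get

$$-2\|x_0-y\|^2\le\sum_{n<N}\Delta_n(y)\le2\sum_{n<N}\lambda_nf(x_n,y)+O\big(1+\sqrt{\Lambda_N}\big).$$

Division by $\Lambda_N$ shows that $\limsup_nf(x_n,y)\ge0$. By (B3), $x^*\in EP(f)$. □

**Corollary 3.1** *Let $f$ be pseudomonotone on $C$ and satisfy the assumptions of Lemma 2.3. Assume (B4) and $F(S)\cap EP(f)\ne\emptyset$. Let $w_n$ be a subgradient of $f(x_n,\cdot):H\to\mathbb R$ at $x_n$, and take $g_n=w_n+x_n-Sx_n$ and $\rho_n=\max\{1,\|g_n\|\}$. Then Algorithm 3.2 converges strongly to a point of $F(S)\cap EP(f)$.*

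*Proof* Conditions (B1)–(B3) follow from Lemma 2.3 and Remark 2.1. The iteration is deterministic, and (C1) holds with $G=1$. Condition (C2) follows from Lemma 2.3 and the bound $\|x_n-Sx_n\|\le2\|x_n-u\|$. □

**Remark 3.3** The hypotheses of Corollary 3.1 on $f$ and $S$ follow from those of [3, Theorem 3.1], without using weak continuity. Step 3 cannot be omitted. Indeed, let $S=I$, $C=\mathbb R^2$ and $f(x,y)=\langle Ax,y-x\rangle$, where $A$ is the rotation by $\pi/2$. The only solution is $0$, but the iteration $x_{n+1}=v_n$ gives $\|x_{n+1}\|^2=(1+\lambda_n^2)\|x_n\|^2$.

## 4 Rate of convergence

We measure the error in (1) by

$$\operatorname{gap}(x)=\sup_{y\in C}\,(-f(x,y)).$$

This function is nonnegative on $C$ and vanishes exactly on $EP(f)$.

**Theorem 4.1** *Assume (B1), (B2), (B4) and (C1), with $\rho_n=1$ and $\mathbb E_n\|g_n\|^2\le G^2$. Let $D\ge\max\{1,\operatorname{diam}C\}$ be finite, and suppose that*

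$$|f(x,y)-f(x',y)|\le\omega(\|x-x'\|),\quad\forall x,x',y\in C,$$

*where $\omega$ is nondecreasing and $\omega(0+)=0$. Put $Q=2D^2+G^2$ and $\Lambda_N=\sum_{n<N}\beta_n$. Choose $\tau\in\{0,\dots,N-1\}$ independently of the run, with $\mathbb P(\tau=n)=\beta_n/\Lambda_N$. Then Algorithm 3.2 satisfies $\mathbb E\|x_\tau-Sx_\tau\|^2\le Q/\Lambda_N$ and, for every $J\ge1$,*

$$\mathbb E\operatorname{gap}(x_\tau)\le2\omega(r_J)+\frac{6(J+1)^2DQ}{r_J\Lambda_N}+D\sqrt{\frac Q{\Lambda_N}}. \tag{12}$$

*In particular, if $\omega(t)=Lt^\nu$ with $0<\nu\le1$, then*

$$\mathbb E\operatorname{gap}(x_\tau)=O\big(N^{-\nu/(2+2\nu)}\log^3N\big),$$

*with a constant depending only on $L$, $D$ and $G$.*

*Proof* Take $V=\|\cdot-u\|^2$. By (7) and (10),

$$\mathbb E\sum_{n<N}d_n+\mathbb E\sum_{n<N}\beta_n\|x_n-Sx_n\|^2\le Q. \tag{13}$$

This proves the first assertion.

Write $r=r_J$. Divide $\{0,\dots,N-1\}$ into consecutive blocks $I_1,\dots,I_M$ by cutting after each $n$ with $j_n\le J$. For such an $n$, inequality (6) gives $d_n\ge\mu_{j_n}r_{j_n}^2/2\ge\mu_Jr^2/2$. Hence

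$$\mathbb EM\le1+\frac{2J(J+1)Q}{r^2}\le\frac{2(J+1)^2Q}{r^2}. \tag{14}$$

Put $p_k=\sum_{n\in I_k}(v_n-x_n)$ and $q_k=\sum_{n\in I_k}\beta_n\xi_n$, and let $I_k=\{s,\dots,t\}$. We have $a_{s,i}=x_s$ for $i\ge J$, and the anchors with $i\le J$ are unchanged from time $s$ to time $t$. By Lemma 3.1(i), $\|x_n-x_s\|\le r$ for $n\in I_k$. By Lemma 3.1(i) and (ii),

$$\|p_k\|=\Big\|x_t-x_s+\sum_{i>J}\mu_i(a_{t,i}-x_s)+v_t-x_t\Big\|\le2r+\beta_t\|g_t\|.$$

For $l<n$, the event that $l$ and $n$ belong to the same block is in $\mathcal F_n$. So the cross terms have mean zero, and

$$\mathbb E\sum_k\|q_k\|^2=\sum_{n<N}\beta_n^2\,\mathbb E\|\xi_n\|^2\le Q.$$

The Cauchy–Schwarz inequality and (14) now yield

$$\mathbb E\sum_k(\|p_k\|+\|q_k\|)\le2r\,\mathbb EM+2\sqrt{Q\,\mathbb EM}\le(4+\sqrt2)\frac{(J+1)^2Q}r. \tag{15}$$

Since $\Delta_n(y)=\Delta_n(u)-2\langle v_n-x_n,y-u\rangle$, inequality (9) implies, for all $y\in C$,

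$$-\sum_{n\in I_k}\beta_nf(x_n,y)\le D(\|p_k\|+\|q_k\|)+\sum_{n\in I_k}R_n, \tag{16}$$

where

$$R_n=-\tfrac12\Delta_n(u)+\tfrac12\beta_n^2\|g_n\|^2-\beta_n\langle\xi_n,x_n-u\rangle+D\beta_n\|x_n-Sx_n\|.$$

For $n\in I_k$ we have $-f(x_n,y)\ge-f(x_s,y)-\omega(r)$ and $\operatorname{gap}(x_s)\ge\operatorname{gap}(x_n)-\omega(r)$. Thus the supremum over $y$ of the left side of (16) is at least $\sum_{n\in I_k}\beta_n(\operatorname{gap}(x_n)-2\omega(r))$.

By (7), $-\sum_{n<N}\Delta_n(u)\le2D^2$. Together with (13), this gives

$$\mathbb E\sum_{n<N}R_n\le Q/2+D\sqrt{Q\Lambda_N}.$$

Sum over the blocks, take expectations, use (15) and divide by $\Lambda_N$. Since $D(J+1)^2/r\ge8$, we obtain (12).

For the last assertion, use $\Lambda_N\ge\sqrt N/(2\log(N+3))$ and take $J=\lceil(\log_2N)/(2+2\nu)\rceil$ for $N\ge2$. □

The index $J$ occurs only in the proof, so the same algorithm attains these rates for all $\nu$. We next show that the exponents cannot be improved. Hiding successive coordinates by a Bernoulli oracle and a random rotation is the technique of Arjevani et al. [21] for nonconvex minimization. What we add is a pseudomonotone operator to which it applies.

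**Theorem 4.2** *Let $0<\nu\le1$ and $N\ge1$, and let $C$ be the closed unit ball of $\mathbb R^m$, with $m$ sufficiently large in terms of $N$ and $\nu$. Consider any randomized algorithm that makes $N$ oracle calls at points of $C$ and returns $\hat x\in C$. There are a pseudomonotone bifunction $f(x,y)=\langle Ax,y-x\rangle$ with $EP(f)\ne\emptyset$ and an unbiased oracle for $A$ with second moment at most $1$, such that $A$ and all $f(\cdot,y)$, $y\in C$, are $\nu$-Hölder on $C$ with constant $1$, and*

$$\mathbb E\operatorname{gap}(\hat x)\ge\frac{N^{-\nu/(2+2\nu)}}{100\,(2+\log N)}.$$

*Proof* Put

$$T=\lceil N^{1/(1+\nu)}\rceil,\qquad r=\frac1{2\sqrt T(2+\log T)},\qquad\varepsilon=\frac{r^\nu}8.$$

For orthonormal vectors $e_1,\dots,e_T$ define $s_0=0$ and

$$h_i(x)=\exp\big(2-\langle x,e_i\rangle/r\big),\quad s_i=h_1+\dots+h_i,\quad\pi_i=\min\{1,s_i\}-\min\{1,s_{i-1}\}.$$

Note that $\pi_1>0$. With $\psi=\min\{1,\max\{0,\log s_T\}\}$ and the Euclidean norm of $\pi=(\pi_i)$, set

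$$Ax=-\frac{\varepsilon\,\psi(x)}{\|\pi(x)\|}\sum_{i=1}^T\pi_i(x)e_i.$$

The point $u=r(2+\log T)\sum_ie_i$ has norm $1/2$ and satisfies $s_T(u)=1$. Hence $Au=0$ and $u\in EP(f)$.

*Pseudomonotonicity.* The vector $\gamma(x)=(\pi_i(x)/h_i(x))_i$ has the form $(1,\dots,1,\theta,0,\dots,0)$ with $0<\theta\le1$. Any two such vectors are comparable coordinatewise.

Suppose $f(y,x)>0$, and put $t_i=\langle y-x,e_i\rangle/r$, so that $h_i(x)=h_i(y)\exp(t_i)$. Then $\psi(y)>0$, $\sum_i\pi_i(y)=1$ and $\sum_i\pi_i(y)t_i>0$. Therefore

$$\sum_i\gamma_i(y)h_i(x)=\sum_i\pi_i(y)\exp(t_i)>1.$$

It follows that $s_T(x)>1$, so $\psi(x)>0$ and $\sum_i\gamma_i(x)h_i(x)=1$. Comparability forces $\gamma(x)\le\gamma(y)$ and $\gamma(x)\ne\gamma(y)$. Thus

$$1-\sum_i\pi_i(x)t_i\le\sum_i\pi_i(x)\exp(-t_i)=\sum_i\gamma_i(x)h_i(y)<1.$$

This means that $f(x,y)<0$, which proves pseudomonotonicity.

*Continuity.* Along a segment traversed at unit speed, the $s_i$ are analytic. So the segment splits into finitely many pieces, on each of which either $\pi=(h_1,\dots,h_k,1-s_k,0,\dots,0)$ for some $k<T$, or $\pi=(h_1,\dots,h_k)$ with $k=T$. On each piece, $\sum_{i\le k}|\dot h_i|\le\|\pi\|/r$ by the Cauchy–Schwarz inequality, whence $\|\dot\pi\|\le2\|\pi\|/r$.

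Consequently $\pi/\|\pi\|$ is $(2/r)$-Lipschitz. Also $\psi$ is $(1/r)$-Lipschitz. For $x,x',y\in C$ and $t=\|x-x'\|\le 2$ we obtain

$$\|Ax-Ax'\|\le\varepsilon\min\{2,3t/r\}\le3\varepsilon(t/r)^\nu\le t^\nu,$$

$$|f(x,y)-f(x',y)|\le6\varepsilon(t/r)^\nu+\varepsilon t\le 8\varepsilon(t/r)^\nu= t^\nu.$$

*The oracle.* Let $\theta_0,\theta_1,\dots$ be independent Bernoulli variables with mean $\varepsilon^2$. At call $n$, the oracle returns $0$ if $s_T(x)<1$. Otherwise it finds the first $k$ with $s_k(x)\ge1$ and returns $Ax$ with its $e_k$-component multiplied by $\theta_n/\varepsilon^2$. This estimate is unbiased and has second moment at most $1$. Its components beyond $k$ vanish.

*The lower bound.* Choose $(e_1,\dots,e_T)$ uniformly among orthonormal systems, and put $k_n=\theta_0+\dots+\theta_{n-1}$. Consider an auxiliary run, with the same random seed, in which answer $n$ is computed after replacing $h_i$ by $3$ for all $i>k_n$. Denote its queries by $z_0,\dots,z_{N-1}$ and its output by $z_N$.

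Given $z_n$ and the Bernoulli variables, answer $n$ involves only the $e_i$ with $i\le k_{n+1}$. By induction, $z_n$ is a function of the seed, the Bernoulli variables and the $e_i$ with $i\le k_n$. Conditionally on these, each remaining $e_i$ is uniform on the unit sphere of a subspace of dimension at least $m-T$. By Chebyshev's inequality, the event

$$\mathcal E=\{\langle z_n,e_i\rangle\le r\ \text{ for all } n\le N\text{ and } k_n<i\le T\}$$

fails with probability at most $(N+1)T/(r^2(m-T))$. This is at most $1/4$ for large $m$. Moreover, $\mathbb P(k_N\ge T)\le N\varepsilon^2/T\le1/64$, because $r^2\le1/T$.

On $\mathcal E$, all the replaced values $h_i(z_n)$ are at least $\exp(1)$. Replacing them by $3$ changes neither $\pi$, nor $\psi$, nor the index $k$. Hence the true and auxiliary runs coincide. If also $k_N<T$, then $\psi(\hat x)=1$, so $\|A\hat x\|=\varepsilon$. Taking $y=u-A\hat x/(2\varepsilon)\in C$ and using pseudomonotonicity, we find

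$$\operatorname{gap}(\hat x)\ge\langle A\hat x,\hat x-u\rangle+\varepsilon/2\ge\varepsilon/2.$$

This occurs with probability at least $1/2$. So some fixed orthonormal system gives $\mathbb E\operatorname{gap}(\hat x)\ge r^\nu/32$. The assertion follows from $T\le\min\{N,2N^{1/(1+\nu)}\}$. □

These instances satisfy the assumptions of Theorem 4.1 with $S=I$, $D=2$ and $G=L=1$.

## 5 An application to matrix games

The rule does not use the function $V$, so different players can apply it separately, even when $V$ depends on an unknown equilibrium.

Suppose a player has $k$ actions. In round $n$ she draws an action $i_n$ from a mixed strategy $x_n$ and observes only her loss $\ell_n(i_n)$. Given $\mathcal F_n$, the vector $\ell_n\in[0,1]^k$ is independent of $i_n$. Put $g_n(i)=\ell_n(i)\mathbf 1_{\{i=i_n\}}/x_n(i)$ and $\kappa_n=(n+2)^{-2}$. She starts from the uniform strategy and runs Algorithm 3.1 on the set of positive probability vectors, with the exponential weights proposal [22]

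$$v_n(i)=(1-\kappa_n)\frac{x_n(i)\exp(-\beta_ng_n(i))}{\Sigma_n}+\frac{\kappa_n}k,\qquad\Sigma_n=\sum_ix_n(i)\exp(-\beta_ng_n(i)). \tag{17}$$

Convergence under bandit feedback was obtained in [23] by entropy regularization. On the other hand, almost sure convergence is impossible for a broad class of methods with optimal regret [24]. The next result gives it with only a logarithmic loss in the dependence of the regret on $N$.

**Theorem 5.1** *(i) For every fixed mixed strategy $y$,*

$$\mathbb E\sum_{n<N}\langle\ell_n,x_n-y\rangle\le O(\sqrt N\log^2N),$$

*with a constant depending only on $k$.*

*(ii) Suppose both players of a matrix game, with losses $P_{ij}\in[0,1]$ and $1-P_{ij}$, use this method and draw their actions independently. Then their mixed strategies converge almost surely to a Nash equilibrium.*

*Proof* Let $V_y(x)=-\sum_iy(i)\log x(i)$ and $\bar\ell_n=\mathbb E_n\ell_n=\mathbb E_ng_n$. We have

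$$1-\beta_n\le\Sigma_n\le1-\beta_n\langle g_n,x_n\rangle+\beta_n^2\sum_ix_n(i)g_n(i)^2,$$

and $\mathbb E_n\sum_ix_n(i)g_n(i)^2\le k$. Hence (17) gives

$$\mathbb E_nV_y(v_n)-V_y(x_n)\le\beta_n\langle\bar\ell_n,y-x_n\rangle+k\beta_n^2+2\kappa_n. \tag{18}$$

(i) Up to time $N$, all coordinates of the iterates and anchors are at least $\kappa_N/k$. So the quantity $W_n$ associated with $V_y$ lies in $[0,2\log(k/\kappa_N)]$. Divide (18) by $\beta_n$, use Lemma 3.1(iii) and sum by parts. The expected regret is then at most

$$\frac{2\log(k/\kappa_N)}{\beta_{N-1}}+\sum_{n<N}\Big(k\beta_n+\frac{2\kappa_n}{\beta_n}\Big)=O(\sqrt N\log^2N).$$

(ii) Primes refer to the second player. By strict complementarity [25], there is an equilibrium $(u,u')$ in which every action of probability zero is a strictly suboptimal reply. Let $U$ and $U'$ be the sets of these actions. For some $\delta>0$,

$$\langle\bar\ell_n,x_n-u\rangle+\langle\bar\ell'_n,x'_n-u'\rangle=\langle x_n,Pu'\rangle-\langle u,Px_n'\rangle\ge\delta\Big(\sum_{i\in U}x_n(i)+\sum_{i\in U'}x'_n(i)\Big). \tag{19}$$

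The function $V(x)=V_u(x)+\frac\delta4\sum_{i\in U}x(i)^2$ is strongly convex on the positive probability vectors. Define $V'$ in the same way. Since $\Sigma_n\ge1-\beta_n$, we have $v_n(i)\le(1+2\beta_n)x_n(i)+\kappa_n/k$, and therefore

$$v_n(i)^2-x_n(i)^2\le4\beta_nx_n(i)+2\kappa_n/k.$$

Let $Z_n$ and $Z_n'$ be defined by (5) for $V$ and $V'$. The last inequality, (18) and (19) give

$$\mathbb E_n(Z_{n+1}+Z'_{n+1})\le Z_n+Z'_n+(k+k')\beta_n^2+(4+\delta)\kappa_n.$$

Both sequences are nonnegative, so both are a.s. bounded by Lemma 2.1. By Lemma 3.2, $(x_n,x'_n)$ converges a.s.

Finally, fix a pure strategy $y$ of the first player. Then $t_n=\langle Px'_n,y-x_n\rangle$ converges a.s. to some $t$. By (18), Lemma 2.1 applies to the sequence (5) for $V_y$, with $\chi_n=\beta_nt_n^++k\beta_n^2+2\kappa_n$ and $\sigma_n=\beta_nt_n^-$. On the event $\{t<0\}$ we would have $\sum_n\chi_n<\infty$ and $\sum_n\sigma_n=\infty$. Hence $t\ge0$ a.s. The same argument applies to the second player, so the limit is a Nash equilibrium. □

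## 6 Conclusions

Anchors that move with the trajectory turn a Robbins–Siegmund inequality for a uniformly convex function into almost sure strong convergence. Under (B1)–(B4) and (C1)–(C2), this solves equilibrium and fixed point problems with one sample and one projection per iteration. For Hölder bifunctions on bounded sets with bounded second moments, the rate at a randomly selected iterate is optimal in high dimension up to logarithms. We have not proved a rate for the last iterate, and we have not determined the exact logarithmic factors.
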